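\documentclass{article}
\usepackage{natbib,amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathrm P}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{A Short Proof of Multiple Robustness for Direct Learning
under Unmeasured Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When treatment and outcome share an unobserved cause, an instrumental variable
can still identify the Conditional Average Treatment Effect (CATE). Estimation
then involves several nuisance functions, any of which may be modeled
incorrectly. Zhang and Qiao (2024) showed that their residualized direct
learning loss is minimized by the CATE in six scenarios of partially correct
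specification. In this paper, we give a shorter proof of their theorem. One
subtraction shows that, in every scenario, a certain residual has the same
conditional mean in both arms of the instrument. The cross term in the loss is
then a single product, and each scenario sets one of its factors to zero. The
proof starts from the causal assumptions and uses neither derivatives nor
second moments.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A treatment that helps one subject may do little for another. The Conditional
Average Treatment Effect (CATE) describes this variation as a function of the
covariates, and its sign tells us which treatment to recommend.

If all confounders are measured, the CATE can be fitted without first fitting
an outcome model for each treatment. Direct learning \citep{tian,qi} does so by
regressing a modified outcome on the covariates. \citet{meng} subtracted a main
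effect from the outcome, which protects the fit when either the propensity
score or the main effect is wrong.

If some confounders are unmeasured, one can turn to an instrumental variable
(IV). G-estimation in linear IV models needs only one of an instrument model
and an outcome model to be correct \citep{robins,okui,vansteelandt}.
\citet{wang} identified the CATE under a no-interaction assumption and built an
estimator of its average that is valid under any of three models. \citet{cui}
developed this approach for treatment regimes. For the CATE itself,
\citet{syrgkanis} and \citet{frauen} proposed robust pseudo-outcome
regressions. \citet{zhang} brought direct learning to the IV setting with two
residualized estimators, IV-RDL1 and IV-RDL2. Their main result, Theorem~3,
lists six scenarios in which the CATE minimizes the IV-RDL2 risk. Theorem~1 of
\citet{frauen} treats three of these scenarios, for a different loss.

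The only earlier proof we know that covers all six is that of \citet{zhang}.
After identification, it passes to a pointwise problem through an auxiliary
lemma and differentiates the conditional loss. It then evaluates the derivative
in four separate calculations: one for a correct propensity score, and one for
each of three residualization functions.

In this paper, we replace those calculations by one. We center the regression
target at the true CATE and compare the two arms of the instrument
\emph{before} applying any weights. The two conditional means of the residual
agree in all six scenarios. Their common value can therefore be read off in
either arm or at the midpoint, and these three readings correspond to the three
residualization functions.

The ingredients have precedents. Pairing a residual whose mean is free of the
instrument with a centered function of the instrument is the idea of
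G-estimation \citep{robins}; see \citet[Section~5]{vansteelandt}. The product
of errors in our Equation~\eqref{eq:gap} is known as the bias of an IV
pseudo-outcome when the instrument is correctly centered
\citep[Appendix~C.2]{lan}. Without unmeasured confounding, the signed residual
of \citet{meng} is decomposed in a similar way in
\citet[Section~3.1]{balancing}. Our contribution is to combine these ideas into
a single argument for the whole theorem.

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:iv} gives the
causal assumptions. Section~\ref{sec:resid} describes the two residualizations.
Section~\ref{sec:robust} states the main theorem, and Section~\ref{sec:conc}
concludes. Appendix~\ref{app:proofs} contains all proofs, none of which relies
on a result from the works above.

\section{Notations and Preliminaries}
\label{sec:notation}
We observe covariates $X\in\mathbb R^p$, an instrument $Z\in\{-1,1\}$, a
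treatment $A\in\{-1,1\}$ and a real outcome $Y$. A confounder $U$ is not
observed. The potential outcomes are $Y(z,a)$, and $Y=Y(Z,A)$. Under the
exclusion restriction below they do not depend on $z$, and we write $Y(a)$. We
take $\E[|Y(a)|\mid X]<\infty$, so that the conditional means exist. The CATE is
\[
\Delta(X)\triangleq\E[Y(1)-Y(-1)\mid X].
\]
All functions are measurable, the argument $X$ is usually omitted, and
relations between random variables hold almost surely. For $z=\pm1$, put
\[
\pi_z\triangleq\Prob[Z=z\mid X],\qquad
\mu^Y_z\triangleq\E[Y\mid Z=z,X],\qquad
\mu^A_z\triangleq\E[A\mid Z=z,X].
\]
The index $0$ denotes the midpoint of the two arms:
$\mu^Y_0\triangleq(\mu^Y_1+\mu^Y_{-1})/2$ and
$\mu^A_0\triangleq(\mu^A_1+\mu^A_{-1})/2$. These are called $m^Y$ and $m^A$ in
\citet{zhang}. Finally, let
\[
\delta\triangleq\Prob[A=1\mid Z=1,X]-\Prob[A=1\mid Z=-1,X],
\qquad\text{so that}\qquad \mu^A_1-\mu^A_{-1}=2\delta .
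\]

\section{Identification with an Instrumental Variable}
\label{sec:iv}
We work under Assumption~2 of \citet{zhang}, restated here.

\begin{assumption}
\label{asm:iv}
For all $z,z',a\in\{-1,1\}$:
\begin{enumerate}[label=\textbf{\alph*.}]
\item $Y(z,a)\indep(Z,A)\mid X,U$.
\item $Z$ and $A$ are not conditionally independent given $X$.
\item $Z\indep U\mid X$.
\item $Y(z,a)=Y(z',a)$.
\item $0<\pi_1<1$.
\item $\E[A\mid Z=1,X,U]-\E[A\mid Z=-1,X,U]=\mu^A_1-\mu^A_{-1}$.
\end{enumerate}
\end{assumption}

Part (a) says that $X$ and $U$ together account for all confounding. Parts
(b)--(e) are relevance, independence, exclusion and positivity of the
instrument. Part (f) says that its additive effect on treatment uptake does not
vary with $U$. These conditions give the following identity.

\begin{proposition}
\label{prop:wald}
Under Assumption~\ref{asm:iv}, $\mu^Y_1-\mu^Y_{-1}=\delta\Delta$.
\end{proposition}

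This is the conditional Wald identity of \citet[Theorem~1]{wang}. We include a
proof by the standard conditioning argument so that the paper is
self-contained.

\section{Estimators by Residualization}
\label{sec:resid}
A tilde marks a working model, that is, a fixed real function of $X$ which may
differ from its target. We take $\tilde\pi_{\pm1}>0$ and $\tilde\delta\ne0$, so
that the loss is defined. For a residualization function $\tilde h(X,A,Z)$, the
regression target and the population risk are
\begin{equation}
\label{eq:risk}
W\triangleq\frac{2Z(Y-\tilde h)}{\tilde\delta},\qquad
L(f)\triangleq\E\left[\frac{(W-f(X))^2}{\tilde\pi_Z}\right]\in[0,\infty].
\end{equation}
The two estimators differ in the choice of $\tilde h$.

\subsection{Residualization by the Covariates}
IV-RDL1 takes $\tilde h=\tilde g(X)$, a working model for $\mu^Y_0$. This
choice is motivated by the variance of the score at the true CATE.

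\begin{proposition}
\label{prop:var}
Let Assumption~\ref{asm:iv} hold with $\delta\ne0$. Over all functions $g$ of
$X$, the variance of
\[
S_g\triangleq\frac1{\pi_Z}\left(\frac{2Z(Y-g)}{\delta}-\Delta\right)
\]
is smallest at $g=\mu^Y_0$. The variance is taken to be infinite if
$\E[S_g^2]=\infty$.
\end{proposition}

This is Theorem~1 of \citet{zhang}, with the score evaluated at $f=\Delta$ as
in their proof. It is not needed for the main theorem.

\subsection{Residualization by the Covariates, Treatment, and Instrument}
IV-RDL2 uses a preliminary CATE $\tilde\Delta$, a reference point
$t\in\{1,-1,0\}$, and a working model $(\tilde\mu^Y,\tilde\mu^A)$ for
$(\mu^Y_t,\mu^A_t)$. It takes
\begin{equation}
\label{eq:h}
\tilde h\triangleq\tilde\mu^Y
+\tfrac12\tilde\Delta\,(A-\tilde\mu^A-Z\tilde\delta).
\end{equation}
The choices $t=1,-1,0$ give the functions $\tilde h_1,\tilde h_2,\tilde h_3$ of
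\citet{zhang}, in that order.

\section{Robustness Properties}
\label{sec:robust}
We now state the main theorem, with the scenarios numbered as in Theorem~3 of
\citet{zhang}. A working model is \emph{correct} if it equals its target almost
surely. Working models not listed in a scenario are arbitrary.

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{asm:iv} hold, and define $L$ by \eqref{eq:risk} and
\eqref{eq:h}. Suppose that one of the following scenarios applies.
\begin{center}
\upshape
\begin{tabular}{ccl}
\toprule
Scenario & Reference point $t$ & Correct working models\\
\midrule
(1) & any  & $\tilde\pi,\ \tilde\Delta$\\
(2) & any  & $\tilde\pi,\ \tilde\delta$\\
(3) & $1$  & $\tilde\mu^Y,\ \tilde\mu^A,\ \tilde\Delta$\\
(4) & $-1$ & $\tilde\mu^Y,\ \tilde\mu^A,\ \tilde\Delta$\\
(5) & $0$  & $\tilde\mu^Y,\ \tilde\mu^A,\ \tilde\Delta$\\
(6) & $0$  & $\tilde\mu^Y,\ \tilde\mu^A,\ \tilde\delta$\\
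\bottomrule
\end{tabular}
\end{center}
Then, for every real function $f$ of $X$,
\begin{equation}
\label{eq:pyth}
L(f)=L(\Delta)+\E\left[\frac{(f-\Delta)^2}{\tilde\pi_Z}\right].
\end{equation}
In particular, $\Delta$ minimizes $L$. If $L(\Delta)<\infty$, the minimizer is
unique up to null sets.
\end{theorem}

The statement corrects some misprints in the October 2024 arXiv version of
\citet{zhang}. The displays in their Theorems~2 and~3 omit the factor $2$ in
$W$, although their estimators and their proofs include it. Without that factor
the risk is $L(2f)/4$, which by \eqref{eq:pyth} is minimized at $\Delta/2$.
Again following their proof, we read $\hat\delta$ in their Theorem~3 as
$\tilde\delta$, and the condition ``$m^A=m^A$'' as $\tilde m^A=m^A$.

The proof explains the shape of the table. Every row contains $\tilde\Delta$ or
$\tilde\delta$, and either one makes the mean residual the same in both arms.
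Correct weights then cancel this common value, while correct reference means
make it zero. The second mechanism also needs $t(\tilde\Delta-\Delta)=0$, which
is why scenario (6) is confined to the midpoint.

Setting $\tilde\Delta=0$ turns IV-RDL2 into IV-RDL1. This gives Theorem~2 of
\citet{zhang}, where, as in their proof, the consistent estimator of $\delta$
is represented by its limit.

\begin{corollary}
\label{cor:rdl1}
Let Assumption~\ref{asm:iv} hold. In \eqref{eq:risk}, take
$\tilde\delta=\delta\ne0$ and $\tilde h=\tilde g(X)$. If $\tilde\pi=\pi$ or
$\tilde g=\mu^Y_0$, then \eqref{eq:pyth} holds and $\Delta$ minimizes $L$.
\end{corollary}

\section{Conclusions}
\label{sec:conc}
The six robustness scenarios of IV-RDL2, and the two of IV-RDL1, follow from
one comparison between the arms of the instrument. The argument also gives the
excess risk of any candidate function exactly. Like the original theorem, it
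concerns the population risk with fixed working models. Convergence rates for
estimated nuisance functions require further assumptions and are not addressed
here.

\begin{thebibliography}{13}

\bibitem[arXiv:2612.08393(2026)]{balancing}
When do balancing weights help CATE estimation?
Preprint, arXiv:2612.08393, 2026.

\bibitem[Cui and Tchetgen~Tchetgen(2021)]{cui}
Y.~Cui and E.~Tchetgen~Tchetgen.
A semiparametric instrumental variable approach to optimal treatment regimes
under endogeneity.
\emph{Journal of the American Statistical Association}, 116(533):162--173, 2021.

\bibitem[Frauen and Feuerriegel(2022)]{frauen}
D.~Frauen and S.~Feuerriegel.
Estimating individual treatment effects under unobserved confounding using
binary instruments. arXiv:2208.08544, 2022.

\bibitem[Lan and Syrgkanis(2023)]{lan}
H.~Lan and V.~Syrgkanis.
Causal Q-aggregation for CATE model selection. arXiv:2310.16945, 2023.

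\bibitem[Meng and Qiao(2022)]{meng}
H.~Meng and X.~Qiao.
Augmented direct learning for conditional average treatment effect estimation
with double robustness.
\emph{Electronic Journal of Statistics}, 16(1):3523--3560, 2022.

\bibitem[Okui et~al.(2012)]{okui}
R.~Okui, D.~S. Small, Z.~Tan, and J.~M. Robins.
Doubly robust instrumental variable regression.
\emph{Statistica Sinica}, 22(1):173--205, 2012.

\bibitem[Qi and Liu(2018)]{qi}
Z.~Qi and Y.~Liu.
D-learning to estimate optimal individual treatment rules.
\emph{Electronic Journal of Statistics}, 12:3601--3638, 2018.

\bibitem[Robins(1994)]{robins}
J.~M. Robins.
Correcting for non-compliance in randomized trials using structural nested mean
models.
\emph{Communications in Statistics: Theory and Methods}, 23(8):2379--2412, 1994.

\bibitem[Syrgkanis et~al.(2019)]{syrgkanis}
V.~Syrgkanis, V.~Lei, M.~Oprescu, M.~Hei, K.~Battocchi, and G.~Lewis.
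Machine learning estimation of heterogeneous treatment effects with
instruments. arXiv:1905.10176, 2019.

\bibitem[Tian et~al.(2014)]{tian}
L.~Tian, A.~A. Alizadeh, A.~J. Gentles, and R.~Tibshirani.
A simple method for estimating interactions between a treatment and a large
number of covariates.
\emph{Journal of the American Statistical Association},
109(508):1517--1532, 2014.

\bibitem[Vansteelandt and Didelez(2015)]{vansteelandt}
S.~Vansteelandt and V.~Didelez.
Robustness and efficiency of covariate adjusted linear instrumental variable
estimators. arXiv:1510.01770, 2015.

\bibitem[Wang and Tchetgen~Tchetgen(2018)]{wang}
L.~Wang and E.~Tchetgen~Tchetgen.
Bounded, efficient and multiply robust estimation of average treatment effects
using instrumental variables.
\emph{Journal of the Royal Statistical Society, Series B}, 80(3):531--550, 2018.

\bibitem[Zhang and Qiao(2024)]{zhang}
X.~Zhang and X.~Qiao.
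A non-parametric direct learning approach to heterogeneous treatment effect
estimation under unmeasured confounding.
\emph{Advances in Neural Information Processing Systems}, 37, 2024.
Numbering here follows arXiv:2410.06377.

\end{thebibliography}

\appendix
\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:wald}]
By parts (c) and (e) of Assumption~\ref{asm:iv}, both values of $Z$ have
positive probability given $(X,U)$. Put $q_a=\E[Y(a)\mid X,U]$ and
$\rho=\Prob[A=1\mid Z=-1,X,U]$. Parts (a) and (d) give
$\E[Y\mid A,Z,X,U]=q_A$, and part (f) gives
$\Prob[A=1\mid Z,X,U]=\rho+\delta\,\mathbf 1[Z=1]$. Hence
\[
\E[Y\mid Z,X,U]
=\{q_{-1}+(q_1-q_{-1})\rho\}+\{q_1-q_{-1}\}\,\delta\,\mathbf 1[Z=1].
\]
Both expressions in braces are functions of $(X,U)$, so by part (c) their means
given $(Z,X)$ equal their means given $X$. The second has mean $\Delta$ given
$X$. Conditioning on $(Z,X)$ and subtracting the two arms gives
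$\mu^Y_1-\mu^Y_{-1}=\delta\Delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
Write $g^*=\mu^Y_0$. Proposition~\ref{prop:wald} gives
$\mu^Y_Z=g^*+Z\delta\Delta/2$, so
\[
S_g=\frac{2Z(Y-\mu^Y_Z)}{\delta\pi_Z}+\frac{2Z(g^*-g)}{\delta\pi_Z}.
\]
The first summand is $S_{g^*}$ and has mean zero given $(Z,X)$. The second is a
function of $(Z,X)$. Squaring and conditioning on $(Z,X)$ therefore gives
$\E[S_g^2]\ge\E[S_{g^*}^2]$. Also $\E[Z/\pi_Z\mid X]=0$, so $\E[S_g\mid X]=0$
for every $g$, and these second moments are the variances.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $R=Y-\tilde h-Z\tilde\delta\Delta/2$, so that $W-\Delta=2ZR/\tilde\delta$.
By \eqref{eq:h}, $\E[R\mid Z,X]=r_Z$, where for $z\in\{1,-1,0\}$ we define
\begin{equation}
\label{eq:r}
r_z=(\mu^Y_z-\tilde\mu^Y)
-\tfrac12\tilde\Delta\,(\mu^A_z-\tilde\mu^A)
+\tfrac12z\,\tilde\delta\,(\tilde\Delta-\Delta).
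\end{equation}
Every scenario has $\tilde\delta=\delta$ or $\tilde\Delta=\Delta$, so
Proposition~\ref{prop:wald} gives
\begin{equation}
\label{eq:gap}
r_1-r_{-1}
=\delta\Delta-\delta\tilde\Delta+\tilde\delta(\tilde\Delta-\Delta)
=(\tilde\delta-\delta)(\tilde\Delta-\Delta)=0.
\end{equation}
Since $r_0$ is the average of $r_1$ and $r_{-1}$, all three equal $r_t$. Thus
\begin{equation}
\label{eq:product}
\E\left[\frac{W-\Delta}{\tilde\pi_Z}\,\middle|\,X\right]
=\frac{2r_t}{\tilde\delta}
\left(\frac{\pi_1}{\tilde\pi_1}-\frac{\pi_{-1}}{\tilde\pi_{-1}}\right).
\end{equation}
This product is zero. In scenarios (1) and (2), the last factor is $1-1$. In
scenarios (3)--(6), each term of $r_t$ in \eqref{eq:r} vanishes: the first two
because the reference means are correct, and the third because
$\tilde\Delta=\Delta$ or $t=0$.

Now divide the identity
\[
(W-f)^2=(W-\Delta)^2+(f-\Delta)^2-2(f-\Delta)(W-\Delta)
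\]
by $\tilde\pi_Z$ and condition on $X$. The cross term is conditionally
integrable because $\E[|Y|\mid X]<\infty$, and it has conditional mean zero by
\eqref{eq:product}. The remaining terms are nonnegative, so averaging over $X$
gives \eqref{eq:pyth} in $[0,\infty]$. The last term of \eqref{eq:pyth} is
positive unless $f=\Delta$ almost surely, which gives the remaining claims.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rdl1}]
In \eqref{eq:h}, take $t=0$, $\tilde\Delta=0$, $\tilde\mu^Y=\tilde g$ and
$\tilde\mu^A=\mu^A_0$. Then $\tilde h=\tilde g$, and the two hypotheses are
scenarios (2) and (6) of Theorem~\ref{thm:main}.
\end{proof}

\end{document}
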